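\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Osc}{\operatorname{Osc}}
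\newcommand{\Dmax}{\Delta_{\max}}

\title{On the Minimax Optimality of CART for Monotone Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal rates for the greedy CART algorithm in several dimensions have so far required hypotheses, such as sufficient impurity decrease, which postulate that greedy splits make progress. We prove that none is needed on a classical nonparametric class. Let the regression function be any bounded, coordinatewise monotone function of $s$ out of $d$ covariates. The relevant covariates may be independent or positively dependent, and are independent of the others. Then unmodified CART with the minimum impurity decrease stopping rule attains the $s$-dimensional minimax rate, up to logarithmic factors, in all $L^q$ losses with $1\le q<\infty$ at once. For $s\ge2$ its squared $L^2$ error is of order $n^{-1/s}$ up to such factors, and cost-complexity pruning achieves the same. We assume no smoothness, honesty, or balance of splits. The rate requires spatial adaptation: linear smoothers cannot improve on $n^{-1/(s+1)}$. We prove that, up to logarithms, neither can CART with any minimum leaf size, in every dimension $s\ge2$.
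\end{abstract}

\section{Introduction}

CART \citep{breiman} builds a regression tree one split at a time, always taking the split that most reduces the training error. Its appeal rests on the belief that this cheap procedure places small cells where the signal is rough and large cells elsewhere. For trees found by global optimization the belief is a theorem: they are minimax optimal, up to logarithms, over spatially inhomogeneous function classes \citep{donoho,cg,xgt}.

For greedy trees much less is known. Under additive models CART is consistent \citep{sbv}, with a general rate guarantee that is logarithmic \citep{kt}. Polynomial rates hold under the sufficient impurity decrease (SID) condition, which demands that in every cell some split remove a fixed fraction of the variance \citep{chi,mw}. Recently, \citet{xct} showed that under SID the minimum impurity decrease (MID) stopping rule gives optimal pointwise rates. In several dimensions they need two further assumptions, one on the shapes of greedy cells and one on the visibility of the bias, and they ask for other conditions that guarantee adaptation. The minimax theorem of \citet{vw} likewise assumes a lower bound on the gain of greedy splits, while \citet{bps} constrain the algorithm to produce well-shaped cells.

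Some restriction on the signal is unavoidable, because greedy splits cannot see pure interactions \citep{tkb}. However, a condition such as SID assumes a good part of what one would like to prove. It also fails for signals as simple as $\ind\{x_1+x_2>1\}$ and $(x_1+x_2-1)_+$ (Example~\ref{ex:sid}), although edges and kinks are the standard reason for wanting spatial adaptation. We therefore ask:

\begin{quote}
\emph{Is there a classical multivariate function class, defined without reference to trees and requiring spatial adaptation, over which CART is minimax optimal? Does the answer depend on the stopping rule?}
\end{quote}

We answer both questions affirmatively, for the class of all bounded coordinatewise monotone functions of $s$ variables. Up to logarithmic factors, the results are as follows.
\begin{enumerate}
\item[(a)] (Optimality.) CART-MID, with the threshold used by \citet{xct}, has $L^q$ error $n^{-1/\max\{qs,\,s+2\}}$ for every $1\le q<\infty$ (Theorem~\ref{thm:main}). This is the minimax rate on both sides of its elbow at $q=1+2/s$. The ambient dimension enters only through $\log d$. Cost-complexity pruning is also optimal in $L^2$ (Theorem~\ref{thm:ccp}).
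\item[(b)] (Role of the stopping rule.) For $s\ge2$ the optimal squared $L^2$ error is $n^{-1/s}$. Under the minimum leaf size (MLS) rule the worst-case error is at least $n^{-1/(s+1)}$, whatever the leaf size (Theorem~\ref{thm:mls}). This is the same barrier that limits linear smoothers.
\end{enumerate}
To our knowledge, (a) is the first minimax theorem for unmodified CART in dimension above one that covers a whole classical function class.

Monotone regression is a standard benchmark. The rate $n^{-1/s}$ is attained, exactly or up to logarithms, by isotonic least squares \citep{cgs,hwcs}, by the block estimator of \citet{dz}, and by globally optimized dyadic trees \citep{cg}. The closest work on greedy trees is by \citet{blt}, following a suggestion of \citet{fp} that monotonicity should help greedy induction. For noiseless Boolean monotone targets and product distributions, they show that a greedy tree of size $k^{\tilde O((\log k)/\epsilon^2)}$ comes within $\epsilon$ of the best balanced tree of size $k$. That bound is dimension-free, but it is exponential in $1/\epsilon^2$ and gives no polynomial rate. We share with it the observation that a monotone function reveals its dependence on a coordinate through its marginal.

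That observation does not control the shape of the tree. Splits can be very unbalanced, cells can be very elongated, and a leaf can hide in a corner far more variance than any split detects. Our proof allows all of this and bounds the total cost. We show that a nearly optimal split which cuts off a slab of width $t$ must be paid for by an increase of the signal within distance $O(t)$ of the slab. A bounded monotone function can afford only so many such splits at each scale, which limits the number and size of thin leaves. The variance hidden in a leaf is then controlled by its second-longest side. The two estimates balance at every scale exactly at the exponent $q=1+2/s$.

\section{Setup and preliminaries}

\subsection{Regression model}

The data are $n\ge2$ independent copies $(\bX_i,Y_i)$ of a pair $(\bX,Y)\in[0,1]^d\times\mathbb R$ with $Y=f^*(\bX)+\xi$. We write $\|\cdot\|_q$ for the $L^q$ norm under the law of $\bX$.

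\begin{assumption}[Sparse monotone signal]\label{a:signal}
There is a set $S\subseteq[d]$ of size $s\ge1$ such that $f^*(\bx)=f(\bx_S)$, where $f:[0,1]^s\to[0,1]$ is Borel and nondecreasing in each coordinate.
\end{assumption}

\begin{assumption}[Design]\label{a:design}
The vectors $\bX_S$ and $\bX_{S^c}$ are independent. The first has a positive density $p$ on $[0,1]^s$ with $\sup p\le\kappa\inf p$, and
\begin{equation}\label{eq:mtp}
p(\bx\vee\by)\,p(\bx\wedge\by)\ge p(\bx)\,p(\by)\qquad\text{for all }\bx,\by\in[0,1]^s.
\end{equation}
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{a:noise}
For some $K\ge1$ and all real $\lambda$, $\E[e^{\lambda\xi}\mid\bX]\le e^{\lambda^2K^2/2}$.
\end{assumption}

Condition~\eqref{eq:mtp} is multivariate total positivity \citep{kr}. It holds for product densities, and for Gaussian densities restricted to the cube whose precision matrix has nonpositive off-diagonal entries. Neither $f$ nor $p$ need be continuous, and the law of $\bX_{S^c}$ is arbitrary.

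\begin{remark}[Independent covariates]
If the relevant covariates are independent with continuous distribution functions $G_j$, our upper bounds hold with $\kappa=1$, and $f$ may increase in some coordinates and decrease in the others. Indeed, the concentration bounds below hold for every design. The remaining arguments concern population quantities, which do not change when $X_j$ is replaced by $G_j(X_j)$ or $1-G_j(X_j)$.
\end{remark}

\subsection{Notation}

A \emph{cell} is a product of intervals $A=\prod_jA_j$. We write $|A|$ for its volume, $\len_j(A)$ for its $j$th side length, and $A_{-j}=\prod_{i\ne j}A_i$. A \emph{slab} of $A$ is a cell $A\cap\{x_j\in I\}$, where $I$ is an interval. A cell is \emph{relevant} if $A_j=[0,1]$ for all $j\notin S$. Let $N(A)$ be the number of observations in $A$ and $\overline Y_A$ their mean response, and put $\mu_A=\E[f^*(\bX)\mid\bX\in A]$. Means over empty or null cells are zero. We write $\Osc(A)=\sup_Af^*-\inf_Af^*$ and $L_\delta=\log(e/\delta)$. A number is \emph{dyadic} if it is an integer power of $2$.

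The letter $C$ denotes a universal constant. The symbol $\lesssim$ hides a factor of at most $C(s\kappa)^C$. In the lower bounds of Section~\ref{sec:lower} and Appendix~\ref{app:lower}, constants may depend on $s$ and $q$ in any way.

\subsection{Splits and impurity decrease}

The split $(A,j,b)$ has children $A_L=A\cap\{x_j\le b\}$ and $A_R=A\setminus A_L$. Its empirical and population impurity decreases, or \emph{gains}, are
\[
\widehat\Delta(A,j,b)=\frac{N(A_L)N(A_R)}{nN(A)}(\overline Y_{A_L}-\overline Y_{A_R})^2,
\qquad
\Delta(A,j,b)=\frac{\P(A_L)\P(A_R)}{\P(A)}(\mu_{A_L}-\mu_{A_R})^2,
\]
with $0/0=0$. Their suprema over $(j,b)$ are $\widehat\Delta_{\max}(A)$ and $\Dmax(A)$. If both children have positive mass, then either child $Q$ satisfies
\begin{equation}\label{eq:gain}
\Delta(A,j,b)=\frac{\P(A)}{\P(A\setminus Q)}\,\P(Q)(\mu_Q-\mu_A)^2\ \ge\ \P(Q)(\mu_Q-\mu_A)^2 .
\end{equation}
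Let $V(A)=\P(A)\Var[f^*(\bX)\mid\bX\in A]$. The SID condition requires $\Dmax(A)\ge\lambda V(A)$ for all cells and a fixed $\lambda>0$.

\begin{example}[Failure of SID]\label{ex:sid}
Let $\bX$ be uniform on $[0,1]^2$, $f^*=\ind\{x_1+x_2>1\}$ and $A=[0,1/2+h]^2$. As $h\downarrow0$, $V(A)$ is of order $h^2$. Each marginal of $f^*$ on $A$ is $O(h)$ and is supported on an interval of length $2h$, so $\Dmax(A)=O(h^3)$. For $(x_1+x_2-1)_+$ the two orders are $h^4$ and $O(h^5)$. Neither function satisfies SID.
\end{example}

\subsection{CART and stopping rules}

Starting from $[0,1]^d$, CART splits each node at a maximizer of $\widehat\Delta$ among the splits whose children both contain data. Ties may be broken in any way. The prediction on a leaf $A$ is $\overline Y_A$, computed from the sample that built the tree. We use the terminology of \citet{xct}.

\paragraph{CART-MID$(\delta)$.} A node $A$ becomes a leaf if $\widehat\Delta_{\max}(A)<\delta$. The fit is $\hat f_\delta$.

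\paragraph{CART-MLS$(N)$.} The maximization runs over the splits that leave at least $N$ observations in each child, and a node becomes a leaf if there are none. The fit is $\hat f_N$.

\subsection{Concentration}

The next lemma collects bounds of \citet{xct}. A short proof is included in Appendix~\ref{app:conc}.

\begin{lemma}[Uniform concentration]\label{lem:conc}
Let Assumptions~\ref{a:signal} and~\ref{a:noise} hold, let $u\ge1$, and put $\varepsilon^2=CK^2(s\log(nd)+u)/n$ with $C$ large enough. With probability at least $1-e^{-u}$, every relevant cell $A$, every $j\in[d]$ and every $b$ satisfy
\begin{gather*}
\bigl|\sqrt{N(A)/n}-\sqrt{\P(A)}\bigr|\le\varepsilon,\qquad
\sqrt{N(A)/n}\,|\overline Y_A-\mu_A|\le\varepsilon,\\
\bigl|\widehat\Delta(A,j,b)^{1/2}-\Delta(A,j,b)^{1/2}\bigr|\le\varepsilon .
\end{gather*}
\end{lemma}

\section{Minimax optimality of CART-MID}

Two signals indicate what has to be achieved. For a linear function one wants cubes of side $n^{-1/(s+2)}$ everywhere, and the error is of that order at a typical point. For a jump across an oblique hyperplane one wants cubes of side $n^{-1/s}$ along the jump and large cells away from it. The error is then of order one on a set of volume $n^{-1/s}$. The first signal is harder when $q<1+2/s$ and the second when $q>1+2/s$. One threshold handles both, along with every other monotone signal.

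\begin{theorem}[Upper bound for CART-MID]\label{thm:main}
Let Assumptions~\ref{a:signal}--\ref{a:noise} hold. For $u\ge1$ put
\[
\delta_n=C_0K^2\,\frac{s\log(nd)+u}{n},
\]
where $C_0$ is a large enough universal constant. With probability at least $1-e^{-u}$, for all $\delta\in[\delta_n,1]$ and all $q\in[1,\infty)$, CART-MID$(\delta)$ splits only on coordinates in $S$ and satisfies
\begin{equation}\label{eq:main}
\|\hat f_\delta-f^*\|_q\ \lesssim\ \bigl(\delta^{1/s}L_\delta^3\bigr)^{1/\max\{q,\,1+2/s\}} .
\end{equation}
In particular, $\|\hat f_\delta-f^*\|_2^2\lesssim\delta^{1/s}L_\delta^3$ when $s\ge2$. In that case the tree also has $\lesssim\delta^{1/s-1}L_\delta^2$ leaves.
\end{theorem}

\begin{remark}[Minimax optimality]
With $u=\log n$ and $\delta=\delta_n$, the bound is $n^{-1/\max\{qs,s+2\}}$ up to powers of $\log(nd)$. It matches the lower bound in Proposition~\ref{prop:lower}, which applies even when $S$ is known. The algorithm uses neither $S$, nor $q$, nor the monotonicity of $f$. An upper bound on $s$ suffices to choose $\delta$.
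\end{remark}

\begin{remark}[Comparison with earlier rates]
The exponents of \citet{chi} and \citet{mw} tend to zero with the SID constant, and the bounds of \citet{xct} diverge as it vanishes. By Example~\ref{ex:sid}, none of them covers the monotone class. On the other hand, the guarantee of \citet{xct} is uniform over query points. No estimator has such a guarantee here, since the class contains jumps at unknown locations.
\end{remark}

\begin{remark}[Bounded density is not enough]\label{rem:design}
Condition~\eqref{eq:mtp} cannot simply be dropped. Let $s=d=6$, $Z_j=\ind\{X_j>1/2\}$ and $f^*=\max\{Z_1Z_2,Z_3Z_4,Z_5Z_6\}$. Consider the law of $(Z_j)$ that spreads mass $1/2$ evenly over the three vectors whose ones form one of these pairs, and mass $1/2$ evenly over the eight vectors with a single one in each pair. The covariance of $f^*$ and $\sum_jZ_j$ is negative under this law and positive under the uniform law, so it vanishes under some proper mixture. By symmetry, each $\Cov[f^*,Z_j]$ then vanishes. Let $\bX$ be conditionally uniform given $(Z_j)$. Its density is bounded above and below, yet every split of the root has zero gain. On the event of Lemma~\ref{lem:conc}, $\hat f_\delta$ is constant for all $\delta\ge\delta_n$.
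\end{remark}

\subsection{The geometry of greedy trees}

This subsection is deterministic and takes place on $[0,1]^s$. For an internal node $B$ of a tree, let $\Delta(B)$ be the population gain of the split made at $B$. The following definition records the two properties of MID that \citet{xct} isolated.

\begin{definition}[Greedy tree]\label{def:greedy}
Let $0<\delta\le1$. A finite tree is \emph{$\delta$-greedy} if every internal node $B$ has $\Delta(B)\ge\frac12\max\{\delta,\Dmax(B)\}$ and every leaf $A$ has $\Dmax(A)\le2\delta$.
\end{definition}

Since $0\le f\le1$, a gain is at most the mass of either child. Every node of a $\delta$-greedy tree therefore has mass at least $\delta/2$, and all its sides have length at least $\delta/(2\kappa)$. Thus side lengths range over $\lesssim L_\delta$ dyadic scales. We will often use that $\kappa^{-1}\le p\le\kappa$ and that
\begin{equation}\label{eq:mean}
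|Q|\,|\mu_Q-c|\le\kappa\int_Q|f-c|\,d\bx\qquad\text{for every cell $Q$ and constant $c$.}
\end{equation}

We state two lemmas, whose proofs are in Appendix~\ref{app:lemmas}. The first takes the place of SID. It controls absolute rather than squared deviations, but it does so on every slab, however thin. Define the marginal
\[
m_{A,j}(t)=\frac{\int_{A_{-j}}f(t,\by)p(t,\by)\,d\by}{\int_{A_{-j}}p(t,\by)\,d\by},\qquad t\in[0,1],
\]
where $t$ occupies the $j$th coordinate. If $s=1$, then $m_{A,1}=f$ and $|A_{-1}|=1$.

\begin{lemma}[Slab bound]\label{lem:slab}
Let $A$ be a cell of positive volume.
\begin{enumerate}
\item[\textup{(i)}] Each $m_{A,j}$ is nondecreasing. If $t\in A_j$ has distance $\tau>0$ from the nearer endpoint of $A_j$, then $|m_{A,j}(t)-\mu_A|^2\le\kappa\Dmax(A)/(\tau|A_{-j}|)$.
\item[\textup{(ii)}] Every slab $Q$ of $A$, including $A$ itself, satisfies $\int_Q|f-\mu_A|\,d\bx\lesssim\sqrt{\Dmax(A)|Q|}$.
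\end{enumerate}
\end{lemma}

Under dependence, a split can owe its gain to the design as well as to the signal. To account for both, put
\[
\psi_j(t)=\log\frac{p(t,\one)}{p(t,\mathbf 0)},\qquad F(\bx)=f(\bx)+\sum_{j=1}^s\psi_j(x_j),\qquad
\omega_r(\bx)=F(\bx+r\one)-F(\bx-r\one),
\]
where the arguments of $F$ are projected onto the cube. By \eqref{eq:mtp}, each $\psi_j$ is nondecreasing, with total increase at most $2\log\kappa$. Hence $F$ is nondecreasing. Any bounded nondecreasing $G$ on $\mathbb R$ satisfies $\int_0^1\{G(t+r)-G(t-r)\}\,dt\le2r(\sup G-\inf G)$. Shifting one coordinate at a time therefore gives
\begin{equation}\label{eq:modulus}
\int_{[0,1]^s}\omega_r\,d\bx\le2sr(1+2s\log\kappa)\lesssim r .
\end{equation}

Suppose that the node $B$ is split along coordinate $j$. Let $R(B)$ be the child with the shorter $j$th side, with ties broken arbitrarily, and let $t(B)$ be the length of that side. Put $\Lambda=16\kappa^2$. The \emph{window} $W(B)$ is the slab of $B$ of width $\min\{\Lambda t(B),\len_j(B)\}$ at the same end as $R(B)$. The \emph{charge} of $B$ is
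\[
\gamma(B)=\sqrt{\Delta(B)\,|R(B)|}.
\]

\begin{lemma}[Splits are paid for locally]\label{lem:local}
Every internal node $B$ of a $\delta$-greedy tree satisfies
\[
\gamma(B)\lesssim\int_{R(B)}\omega_{\Lambda t(B)}\,d\bx
\qquad\text{and}\qquad
\gamma(B)\lesssim\inf_c\int_{W(B)}|f-c|\,d\bx .
\]
\end{lemma}

The two lemmas yield the central estimate. It replaces a shape assumption on every leaf by a bound on all thin leaves together, and it needs no information about the depth of the tree.

\begin{proposition}[Thin leaves]\label{prop:thin}
In a $\delta$-greedy tree, for every $\ell>0$,
\[
\sum_{A\ \mathrm{leaf}:\ \min_j\len_j(A)<\ell}\sqrt{\delta|A|}\ \lesssim\ \ell\,L_\delta .
\]
\end{proposition}

\begin{proof}
The claim is immediate if the root is a leaf. Otherwise every leaf has a side shorter than one, so we may assume $\ell\le1$.

For dyadic $r$, say that an internal node $B$ has \emph{type} $(j,r)$ if it is split along $j$ and $r\le t(B)<2r$. Such a node has $\len_j(B)\ge2r>\len_j(R(B))$. Consequently,
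\begin{equation}\label{eq:type}
\text{no node contained in $R(B)$ has the same type as $B$.}
\end{equation}

\paragraph{Step 1: Total charge at one scale.}
Any two nodes are nested or disjoint. By \eqref{eq:type}, the cells $R(B)$ belonging to nodes of one type are disjoint. Lemma~\ref{lem:local} and \eqref{eq:modulus} give
\begin{equation}\label{eq:global}
\sum_{B\text{ of type }(j,r)}\gamma(B)\lesssim\int\omega_{2\Lambda r}\,d\bx\lesssim r .
\end{equation}

\paragraph{Step 2: Total charge below one node.}
Fix $\bx$ and a type $(j,r)$. Consider the nodes $B$ of this type for which $\bx\in W(B)$ and $R(B)$ is the lower child. They lie on the path to $\bx$. At the first of them, $\bx$ is within $2\Lambda r$ of the lower $j$th face. At each of them except possibly the last, $\bx$ passes to the upper child, by \eqref{eq:type}. This brings the lower face closer to $\bx$ by at least $r$, and no split moves that face away. So there are at most $2\Lambda+1$ such nodes. The same holds with lower and upper exchanged.

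There are $\lesssim L_\delta$ types, so each point lies in $\lesssim L_\delta$ windows. By Lemma~\ref{lem:local}, every node $D$ satisfies
\begin{equation}\label{eq:below}
\sum_{B\subseteq D\text{ internal}}\gamma(B)\lesssim L_\delta\inf_c\int_D|f-c|\,d\bx .
\end{equation}

\paragraph{Step 3: Charge each thin leaf to its first thin ancestor.}
Let $\mathcal D$ be the set of maximal nodes having a side shorter than $\ell$. Take $D\in\mathcal D$, with parent $B_D$. Splitting a node $B$ increases the sum of the square roots of the leaf volumes by at most $\sqrt{|R(B)|}$. Since $\delta\le2\Delta(B)$ at internal nodes,
\[
\sum_{A\subseteq D\text{ leaf}}\sqrt{\delta|A|}
\lesssim\sqrt{\Delta(B_D)|D|}+\sum_{B\subseteq D\text{ internal}}\gamma(B)
\lesssim L_\delta\sqrt{\Delta(B_D)|D|}.
\]
The last step uses \eqref{eq:below}, Lemma~\ref{lem:slab}(ii) for the slab $D$ of $B_D$, and $\Dmax(B_D)\le2\Delta(B_D)$.

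By maximality, the side of $D$ that is shorter than $\ell$ was created by the split of $B_D$. Hence $t(B_D)<\ell$ and $|D|\le|R(B_D)|\,\ell/t(B_D)$. Now \eqref{eq:global} gives
\[
\sum_{D\in\mathcal D}\sqrt{\Delta(B_D)|D|}
\le2\sum_{B:\,t(B)<\ell}\gamma(B)\sqrt{\ell/t(B)}
\lesssim\sum_{\text{dyadic }r<\ell}\sqrt{\ell r}\lesssim\ell .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on the event of Lemma~\ref{lem:conc}, and take $C_0$ so large that $\sqrt{\delta_n}\ge10\varepsilon$.

\paragraph{Step 1: The fitted tree is $\delta$-greedy.}
Suppose that a relevant cell $B$ is split. The chosen split maximizes the empirical gain, which is at least $\delta$. Hence
\[
\Delta(B)^{1/2}\ge0.9\sqrt\delta,\qquad
\Dmax(B)^{1/2}\le\Delta(B)^{1/2}+2\varepsilon\le\tfrac{11}{9}\Delta(B)^{1/2}.
\]
By independence, splits of $B$ along coordinates outside $S$ have zero population gain. The chosen coordinate therefore lies in $S$, and by induction all nodes are relevant. Each leaf has $\Dmax(A)^{1/2}\le1.1\sqrt\delta$. So the tree is $\delta$-greedy, and from now on we regard it as a tree on $[0,1]^s$.

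Since $\P(A)\ge\delta/2$, the first two bounds of Lemma~\ref{lem:conc} also give
\begin{equation}\label{eq:leaf}
|\overline Y_A-\mu_A|\le\sqrt{\delta/\P(A)}\le\sqrt2\qquad\text{for every leaf $A$.}
\end{equation}
Write $g=\hat f_\delta-f$, so that $|g|\le3$. As $p\le\kappa$, it suffices to bound Lebesgue integrals of $g$.

\paragraph{Step 2: The $L^1$ error at one scale.}
For dyadic $\ell\le1$, let $\mathcal L_\ell$ be the set of leaves whose shortest side lies in $[\ell,2\ell)$, and let $U_\ell$ be their union. Only $\lesssim L_\delta$ of these sets are nonempty. By Lemma~\ref{lem:slab}(ii), \eqref{eq:leaf} and Proposition~\ref{prop:thin},
\begin{equation}\label{eq:L1}
\int_{U_\ell}|g|\,d\bx\lesssim\sum_{A\in\mathcal L_\ell}\sqrt{\delta|A|}\lesssim\ell L_\delta .
\end{equation}
These leaves satisfy both $|A|\gtrsim\delta$ and $|A|\ge\ell^s$. The second inequality in \eqref{eq:L1} thus implies
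\begin{equation}\label{eq:count}
\delta\,\#\mathcal L_\ell\lesssim L_\delta\min\bigl\{\ell,\ \sqrt\delta\,\ell^{1-s/2}\bigr\}.
\end{equation}

\paragraph{Step 3: The $L^2$ error at one scale, for $s\ge2$.}
Let $A\in\mathcal L_\ell$, and let $w$ be its second-longest side length. Cut the longest side into $k$ equal parts of length in $[w/2,w]$. This divides $A$ into slabs $Q_1,\dots,Q_k$, listed in increasing order. By \eqref{eq:leaf},
\[
\int_Ag^2\,d\bx\lesssim\delta+\sum_i|Q_i|(\mu_{Q_i}-\mu_A)^2+\sum_i\int_{Q_i}(f-\mu_{Q_i})^2\,d\bx .
\]

The means $\mu_{Q_i}$ are nondecreasing by Lemma~\ref{lem:slab}(i). If $\mu_{Q_i}<\mu_A$, the union of the first $i$ slabs has mean at most $\mu_{Q_i}$, so \eqref{eq:gain} gives $i|Q_i|(\mu_{Q_i}-\mu_A)^2\lesssim\delta$. If $\mu_{Q_i}>\mu_A$, the same holds with the factor $k+1-i$ in place of $i$. Since $k\lesssim1/\delta$, the first sum is $\lesssim\delta L_\delta$.

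The second sum contains the variance that splits cannot see. Every side of $Q=Q_i$ is at most $w$, so $\Osc(Q)\le\omega_w(\bx)$ for all $\bx\in Q$. Moreover $|Q|\ge\ell^{s-2}w^2/2$. By \eqref{eq:mean} and Lemma~\ref{lem:slab}(ii),
\[
\int_Q(f-\mu_Q)^2\,d\bx\le\Osc(Q)\int_Q|f-\mu_Q|\,d\bx
\lesssim\Osc(Q)\sqrt{\delta|Q|}
\lesssim\sqrt\delta\,\ell^{1-s/2}\cdot\frac1w\int_Q\omega_w\,d\bx .
\]
Sum this over all slabs of all leaves in $\mathcal L_\ell$ with $w\in[r,2r)$. These slabs are disjoint, so by \eqref{eq:modulus} the total is $\lesssim\sqrt\delta\,\ell^{1-s/2}$. There are $\lesssim L_\delta$ dyadic values of $r$. Together with \eqref{eq:count}, this proves
\begin{equation}\label{eq:L2}
\int_{U_\ell}g^2\,d\bx\lesssim L_\delta^2\sqrt\delta\,\ell^{1-s/2}.
\end{equation}

\paragraph{Step 4: The critical exponent, for $s\ge2$.}
The identity $\ell^{1-2/s}(\sqrt\delta\,\ell^{1-s/2})^{2/s}=\delta^{1/s}$ holds for every $\ell$. By H\"older's inequality, \eqref{eq:L1} and \eqref{eq:L2},
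\[
\int_{U_\ell}|g|^{1+2/s}\,d\bx
\le\Bigl(\int_{U_\ell}|g|\,d\bx\Bigr)^{1-2/s}\Bigl(\int_{U_\ell}g^2\,d\bx\Bigr)^{2/s}
\lesssim\delta^{1/s}L_\delta^{1+2/s}.
\]
Summing over $\ell$ yields
\begin{equation}\label{eq:critical}
\int|g|^{1+2/s}\,d\bx\lesssim\delta^{1/s}L_\delta^3 .
\end{equation}
The same identity bounds the minimum in \eqref{eq:count} by $\delta^{1/s}$, which gives the stated number of leaves.

\paragraph{Step 5: The critical exponent, for $s=1$.}
By Lemma~\ref{lem:slab}(i), each leaf satisfies
\[
\int_A|f-\mu_A|^3\,dx\lesssim\int_0^\infty\min\{\Osc(A),\sqrt{\delta/\tau}\}^3\,d\tau=3\delta\Osc(A),
\]
and the oscillations sum to at most one. By \eqref{eq:leaf} and \eqref{eq:L1},
\[
\sum_A|A|\,|\overline Y_A-\mu_A|^3\lesssim\sum_\ell\frac\delta\ell\sum_{A\in\mathcal L_\ell}\sqrt{\delta|A|}\lesssim\delta L_\delta^2 .
\]
So \eqref{eq:critical} also holds for $s=1$.

\paragraph{Step 6: Other exponents.}
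For $q\le1+2/s$, \eqref{eq:main} follows from \eqref{eq:critical} by Jensen's inequality. For larger $q$ it follows from $|g|^q\le3^q|g|^{1+2/s}$.
\end{proof}

\section{Cost-complexity pruning}

The original proposal of \citet{breiman} grows the full tree and then prunes it. For a rooted subtree $T$ of the fully grown CART tree, let $\hat f_T$ be the leaf-average fit and $\#T$ the number of leaves. Let $\widehat T$ minimize
\[
\frac1n\sum_{i=1}^n\bigl(Y_i-\hat f_T(\bX_i)\bigr)^2+\delta\,\#T ,
\]
and let $\tilde f_\delta$ be $\hat f_{\widehat T}$ truncated to $[0,1]$. As \citet{xct} note, pruning can retain weak splits, so $\widehat T$ need not be $\delta$-greedy. But Theorem~\ref{thm:main} provides a subtree that is both accurate and small. An oracle inequality of the usual kind \citep{gn,kt} then applies.

\begin{theorem}[Upper bound for pruned CART]\label{thm:ccp}
Under the conditions of Theorem~\ref{thm:main} with $s\ge2$, with probability at least $1-2e^{-u}$,
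\[
\|\tilde f_\delta-f^*\|_2^2\lesssim\delta^{1/s}L_\delta^3\qquad\text{for all }\delta\in[\delta_n,1].
\]
\end{theorem}

The proof is in Appendix~\ref{app:ccp}.

\section{Lower bounds for linear smoothers and CART-MLS}\label{sec:lower}

In this section $d=s$ is fixed, $\bX$ is uniform, and $\xi\sim\mathcal N(0,1)$ is independent of $\bX$. Let $\mathcal M_s$ be the class of functions in Assumption~\ref{a:signal}. A \emph{linear smoother} is an estimator $W_0(\bx)+\sum_iW_i(\bx)Y_i$ whose weight functions do not depend on the responses. Examples are kernel and nearest-neighbor estimators and purely random forests, with tuning parameters fixed in advance.

\begin{proposition}[Benchmarks]\label{prop:lower}
For $1\le q<\infty$,
\[
\inf_{\hat f}\sup_{f^*\in\mathcal M_s}\E\|\hat f-f^*\|_q^q\gtrsim n^{-q/\max\{qs,\,s+2\}},
\qquad
\inf_{\hat f\ \mathrm{linear}}\ \sup_{f^*\in\mathcal M_s}\E\|\hat f-f^*\|_2^2\gtrsim n^{-1/(s+1)} .
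\]
\end{proposition}

We claim no novelty for this proposition. The first bound follows \citet{hwcs} and \citet{dz}, and the second is an instance of the gap between linear and nonlinear methods studied by \citet{dj}. It shows that Theorem~\ref{thm:main} is sharp up to logarithms and that the theorem is a statement about spatial adaptation. The next result shows that the splitting rule does not achieve this on its own.

\begin{theorem}[Lower bound for CART-MLS]\label{thm:mls}
Let $s\ge2$ and let $N=N_n\in[n]$ be any deterministic sequence. Take $f^*=0$ if $N\le n^{1/(s+1)}$, and $f^*(\bx)=\ind\{x_1+\dots+x_s>s/2\}$ otherwise. There is $c>0$, depending only on $s$, such that
\[
\P\bigl\{\|\hat f_N-f^*\|_2^2\ge c\,n^{-1/(s+1)}(\log n)^{-10}\bigr\}\longrightarrow1 .
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:lower}.

\begin{remark}[Performance gap]
\citet{xct} separate MID from MLS at the two endpoints of a one-dimensional example. Theorems~\ref{thm:main} and~\ref{thm:mls} separate their worst-case integrated errors by a power of $n$ in every dimension $s\ge2$. Leaf size alone does not explain the gap, because long thin cells of large volume could follow the hyperplane closely. The proof shows that greedy splitting does not produce such a partition.
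\end{remark}

\section{Discussion}

On the monotone class, greedy splitting costs at most logarithmic factors relative to the best estimator, provided that the tree is regularized through its impurity decreases. This holds even though SID fails and individual leaves may be badly shaped. What the analysis needs is an aggregate bound on such leaves, and Proposition~\ref{prop:thin} derives one from the near-optimality of the splits.

Several questions remain. We have not tried to optimize the logarithmic factors. The guarantee is for the worst case over the class, and we do not show that CART attains the faster rates available on smooth or piecewise constant subclasses. Remark~\ref{rem:design} shows that the dependence among covariates must be restricted, but total positivity may not be the weakest restriction. Finally, the proof compares the chosen split with splits along every relevant coordinate, so it does not cover forests with feature subsampling.

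\appendix

\section{Concentration tools}\label{app:conc}

Write $Ph=\E[h(\bX)]$ and $P_nh=n^{-1}\sum_ih(\bX_i)$.

\begin{lemma}[Bracketing]\label{lem:bracket}
Suppose that each $h$ in a class $\mathcal H$ satisfies $h^-\le h\le h^+$ for one of $M$ fixed pairs of $[0,1]$-valued functions with $P(h^+-h^-)\le1/n$. For $v\ge1$, with probability at least $1-4Me^{-v}$, every $h\in\mathcal H$ satisfies $|\sqrt{P_nh}-\sqrt{Ph}|\le4\sqrt{v/n}$.
\end{lemma}

\begin{proof}
By Bernstein's inequality, with the stated probability all $2M$ endpoints satisfy $|P_nh^\pm-Ph^\pm|\le\sqrt{2vPh^\pm/n}+v/n$. This implies $|\sqrt{P_nh^\pm}-\sqrt{Ph^\pm}|\le3\sqrt{v/n}$. Passing from the endpoints to $h$ costs at most $n^{-1/2}$.
\end{proof}

For any design, the indicators of the sets $\{x_j\le b\}$ with $j$ fixed are covered by $C/\eta$ brackets of mass $\eta$, built from the quantiles of $X_j$.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
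Consider the cells $Q$ that constrain only the coordinates in $S$ and at most one other. The functions $\ind_Q$ and $f^*\ind_Q$ satisfy the hypothesis of Lemma~\ref{lem:bracket} with $\log M\le Cs\log(nd)$. Given the design, these cells select at most $d(n+1)^{2s+2}$ subsets of the sample, and the noise sum over each is sub-Gaussian. Put $a_Q=\sqrt{\P(Q)}$, $\hat a_Q=\sqrt{N(Q)/n}$ and $\eta=\varepsilon/13$. With probability at least $1-e^{-u}$, all such cells satisfy
\[
|\hat a_Q-a_Q|\le\eta,\qquad
\bigl|\sqrt{P_n(f^*\ind_Q)}-\sqrt{P(f^*\ind_Q)}\bigr|\le\eta,\qquad
\hat a_Q|\overline\xi_Q|\le\eta .
\]
The map $(a,b)\mapsto b^2/a$ is $3$-Lipschitz in the maximum norm on $\{0\le b\le a\}$. Hence $|\hat a_Q\overline Y_Q-a_Q\mu_Q|\le4\eta$, and so
\[
|\hat a_Q(\overline Y_Q-c)-a_Q(\mu_Q-c)|\le5\eta\qquad\text{for all }c\in[0,1].
\]
Taking $c=\mu_Q$ gives the second claim. For the third we follow \citet{xct}. With $Q$ ranging over the two children,
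\[
\Delta(A,j,b)=\sum_Qa_Q^2(\mu_Q-\mu_A)^2,\qquad
\widehat\Delta(A,j,b)+\hat a_A^2(\overline Y_A-\mu_A)^2=\sum_Q\hat a_Q^2(\overline Y_Q-\mu_A)^2 .
\]
By the triangle inequality, the square roots of the two gains differ by at most $5\sqrt2\eta+5\eta\le\varepsilon$.
\end{proof}

\section{Proofs of the geometric lemmas}\label{app:lemmas}

We use the FKG inequality in the following form \citep{kr}: under a density on a product of intervals that satisfies \eqref{eq:mtp}, any two bounded nondecreasing functions have nonnegative covariance.

\begin{lemma}[Increments of marginals]\label{lem:marg}
Let $m=m_{A,j}$ and $t<t'$, and let $I(t,t')$ be the Lebesgue average of $f(t',\by)-f(t,\by)$ over $\by\in A_{-j}$. Then
\[
\kappa^{-1}I(t,t')\le m(t')-m(t)\le\kappa I(t,t')+\psi_j(t')-\psi_j(t).
\]
\end{lemma}

\begin{proof}
The case $s=1$ is trivial. Let $\pi_t$ be the probability density on $A_{-j}$ proportional to $p(t,\cdot)$, and let $\rho=\pi_{t'}/\pi_t$. Then
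\[
m(t')-m(t)=\int\{f(t',\by)-f(t,\by)\}\pi_t(\by)\,d\by+\int f(t',\by)\{\rho(\by)-1\}\pi_t(\by)\,d\by .
\]
The first integrand is nonnegative and $\kappa^{-1}\le|A_{-j}|\pi_t\le\kappa$, so the first term lies between $\kappa^{-1}I(t,t')$ and $\kappa I(t,t')$.

By \eqref{eq:mtp}, the ratio $p(t',\by)/p(t,\by)$ is nondecreasing on $[0,1]^{s-1}$, and $\pi_t$ itself satisfies \eqref{eq:mtp}. The second term is the covariance of $f(t',\cdot)$ and $\rho$ under $\pi_t$, so it is nonnegative. Since $0\le f\le1$, it is at most
\[
\int(\rho-1)_+\pi_t=\int(1-\rho)_+\pi_t\le1-\inf\rho\le\log\frac{\sup\rho}{\inf\rho}\le\psi_j(t')-\psi_j(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
Write $m=m_{A,j}$ and $\Delta_*=\Dmax(A)$. Lemma~\ref{lem:marg} shows that $m$ is nondecreasing. The mean of $f$ over a slab in direction $j$ is a weighted average of $m$. If $m(t)\ge\mu_A$, the slab $A\cap\{x_j>t\}$ thus has mean at least $m(t)$, and its mass is at least $\tau|A_{-j}|/\kappa$. Now \eqref{eq:gain} gives (i). The case $m(t)<\mu_A$ is symmetric.

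Let $Q$ be a slab in direction $j$. The integral of $\tau^{-1/2}$ over a subinterval of $A_j$ of length $h$ is at most $3\sqrt h$. Hence (i) implies
\begin{equation}\label{eq:margL1}
\int_Q|m(x_j)-\mu_A|\,d\bx\le3\sqrt{\kappa\Delta_*|Q|}.
\end{equation}
Let $E_j$ be the operator that averages uniformly over $x_j\in A_j$. The sign of $f(t,\by)-f(t',\by)$ does not change with $\by$, so Lemma~\ref{lem:marg} gives
\[
\int_{A_{-j}}|f(t,\by)-f(t',\by)|\,d\by\le\kappa|A_{-j}|\bigl(|m(t)-\mu_A|+|m(t')-\mu_A|\bigr).
\]
Average over $t'\in A_j$ and integrate over $t\in Q_j$. Using \eqref{eq:margL1} for both $Q$ and $A$, we obtain
\begin{equation}\label{eq:Ej}
\int_Q|f-E_jf|\,d\bx\lesssim\sqrt{\Delta_*|Q|}+\frac{|Q|}{|A|}\sqrt{\Delta_*|A|}\le2\sqrt{\Delta_*|Q|}.
\end{equation}

Each $E_i$ is a contraction of $L^1(A)$, and $E_1\cdots E_sf$ is a constant. Apply \eqref{eq:Ej} with $Q=A$ in every direction, telescope, and use \eqref{eq:mean} to replace that constant by $\mu_A$. This gives $\int_A|f-\mu_A|\,d\bx\lesssim\sqrt{\Delta_*|A|}$. Finally, $E_jf$ does not depend on $x_j$, so
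\[
\int_Q|E_jf-\mu_A|\,d\bx=\frac{|Q|}{|A|}\int_A|E_j(f-\mu_A)|\,d\bx\lesssim\sqrt{\Delta_*|Q|}.
\]
Adding \eqref{eq:Ej} proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Abbreviate $R=R(B)$, $W=W(B)$ and $t=t(B)$. The other child has at least half the volume of $B$, so \eqref{eq:gain} gives $\Delta(B)\le2\kappa\P(R)(\mu_R-\mu_B)^2$. If $W\ne B$, then $W$ is a child of a competing split and $\P(W)\ge16\kappa\P(R)$. Therefore
\[
16\kappa\P(R)(\mu_W-\mu_B)^2\le\Dmax(B)\le2\Delta(B)\le4\kappa\P(R)(\mu_R-\mu_B)^2 .
\]
Thus $|\mu_W-\mu_B|\le\frac12|\mu_R-\mu_B|$, which is also true if $W=B$. It follows that $|\mu_R-\mu_B|\le2|\mu_R-\mu_W|$, and so
\[
\gamma(B)\lesssim|R|\,|\mu_R-\mu_W| .
\]
Applying \eqref{eq:mean} to $R$ and to $W$ gives the second claim.

For the first, let $w_-<w_+$ be the endpoints of $W$ in the split coordinate $j$. By Lemma~\ref{lem:marg},
\[
|\mu_R-\mu_W|\le m_{B,j}(w_+)-m_{B,j}(w_-)\le\frac{\kappa}{|B_{-j}|}\int_{B_{-j}}\{F(w_+,\by)-F(w_-,\by)\}\,d\by .
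\]
For each $x_j\in R_j$ the integrand is at most $\omega_{\Lambda t}(x_j,\by)$. Integrating over $x_j\in R_j$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:ccp}}\label{app:ccp}

Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product. For a tree $T$ on $[0,1]^d$, let $\Pi_T$ be the empirical projection onto functions constant on its leaves, and put $b_T=\|f^*-\Pi_Tf^*\|_n$. We claim that, with probability at least $1-e^{-u}$, every tree $T$ with $k\le n$ leaves and every $[0,1]$-valued $h$ constant on those leaves satisfy
\begin{equation}\label{eq:treeconc}
\|\Pi_T\xi\|_n\le\eta_k,\qquad
|\langle\xi,f^*-\Pi_Tf^*\rangle_n|\le b_T\eta_k,\qquad
\bigl|\|h-f^*\|_n-\|h-f^*\|_2\bigr|\le\eta_k,
\end{equation}
where $\eta_k^2=CK^2(k\log(nd)+u)/n$.

Given the design, trees with $k$ leaves induce at most $(Cnd)^k$ partitions of the sample. The first two bounds follow from sub-Gaussian tails and a union bound, using a $1/2$-net of at most $5^k$ points of the unit sphere in the range of $\Pi_T$. For the third, bracket each of the $k-1$ splits within mass $1/(2n^2)$ and each leaf value within $1/(4n)$. This covers the functions $(h-f^*)^2$ by $\exp\{Ck\log(nd)\}$ brackets of size $1/n$, and Lemma~\ref{lem:bracket} applies. A union bound over $k$ proves the claim. For $C_0$ large enough, $\eta_k^2\le k\delta/16$.

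Now
\[
\|Y-\hat f_T\|_n^2-\|\xi\|_n^2=b_T^2+2\langle\xi,f^*-\Pi_Tf^*\rangle_n-\|\Pi_T\xi\|_n^2 ,
\]
which by \eqref{eq:treeconc} lies between $b_T^2/2-3\eta_k^2$ and $2b_T^2+\eta_k^2$. The CART-MID$(\delta)$ tree $T_0$ is a rooted subtree of the full tree. Comparing $\widehat T$ with $T_0$ gives
\[
b_{\widehat T}^2+\delta\,\#\widehat T\le C\bigl(b_{T_0}^2+\delta\,\#T_0\bigr).
\]
We have $\|\tilde f_\delta-f^*\|_n^2\le b_{\widehat T}^2+\|\Pi_{\widehat T}\xi\|_n^2$. Also $b_{T_0}\le\|h_0-f^*\|_n$, where $h_0$ is $\hat f_\delta$ truncated to $[0,1]$. Applying \eqref{eq:treeconc} to $\tilde f_\delta$ and $h_0$ yields
\[
\|\tilde f_\delta-f^*\|_2^2\le C\bigl(\|\hat f_\delta-f^*\|_2^2+\delta\,\#T_0\bigr).
\]
Theorem~\ref{thm:main} bounds both terms. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:lower}}

Divide $[0,1]^s$ into cubes $Q_\bk$ of side $1/m$, indexed by $\bk\in\{0,\dots,m-1\}^s$, and put $|\bk|=\sum_jk_j$. For $\theta_\bk\in\{0,1\}$, consider two families in $\mathcal M_s$.
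\begin{enumerate}
\item[(I)] The function equals $(|\bk|+\theta_\bk)/(sm)$ on $Q_\bk$.
\item[(II)] For a fixed level $r$, it equals $0$, $\theta_\bk$ or $1$ on $Q_\bk$ according as $|\bk|<r$, $|\bk|=r$ or $|\bk|>r$.
\end{enumerate}
There are at most $sm$ levels, so one of them contains at least $m^{s-1}/s$ cubes. Take $m=\lceil n^{1/(s+2)}\rceil$ in (I). In (II), take that level and $m=\lceil n^{1/s}\rceil$. Flipping one $\theta_\bk$ then changes the law of the sample by at most $1/2$ in Kullback--Leibler divergence. Assouad's lemma \citep[Section~2.7]{tsy} gives lower bounds of order $m^{-q}$ for (I) and $m^{-1}$ for (II). This is the first claim.

For a linear smoother, condition on the design and the weights, and put $G_\bk=\sum_{i:\bX_i\in Q_\bk}W_i$. By Cauchy--Schwarz, $\|G_\bk\|_2^2\le N(Q_\bk)\sum_{i:\bX_i\in Q_\bk}\|W_i\|_2^2$. Average the risk over family (II), with independent fair $\theta_\bk$ and a uniformly random level. Keeping only the variances due to $\theta$ and to the noise, the average is at least
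\[
\sum_{\bk:\,N(Q_\bk)\le2n/m^s}\Bigl\{\frac{\|G_\bk-\ind_{Q_\bk}\|_2^2}{4sm}+\frac{m^s\|G_\bk\|_2^2}{2n}\Bigr\}.
\]
The sum has at least $m^s/2$ terms, and in each term one of the two norms is at least $m^{-s/2}/2$. It is therefore at least $\frac18\min\{1/(4sm),m^s/(2n)\}$. Take $m=\lceil n^{1/(s+1)}\rceil$. \qed

\subsection{Cells that meet a hyperplane}

Let $s\ge2$, $H=\{\sum_jx_j=s/2\}$ and $f^*=\ind\{\sum_jx_j>s/2\}$. For a cell $B$ with lowest corner $\mathbf l$ and highest corner $\mathbf u$, define its \emph{depth}
\[
\tau(B)=\Bigl(\min\Bigl\{\frac s2-\sum_jl_j,\ \sum_ju_j-\frac s2\Bigr\}\Bigr)_+ .
\]
Depth does not increase on passing to a subcell. The \emph{area} $a(B)$ is the $(s-1)$-dimensional volume of the projection of $B\cap H$ along a coordinate. It is the same for all coordinates and is additive over partitions.

After a translation and possibly a reflection, $B=\prod_j[0,\ell_j]$ and the smaller of the two parts into which $H$ cuts $B$ is $\{\sum_jx_j\le\tau\}$. Let $\nu$ be the volume of that part, so that $V(B)\ge\nu/2$. Let $k$ index a longest side. Since $\tau\le\sum_j\ell_j/2$, we have $\ell_k\ge2\tau/s$.

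\begin{lemma}[Gains near a hyperplane]\label{lem:plane}
Let $\tau=\tau(B)>0$. With constants depending only on $s$:
\begin{enumerate}
\item[\textup{(i)}] $\nu\asymp\prod_j\min\{\ell_j,\tau\}$, $a(B)\asymp\nu/\tau$, and $a(B)\le\tau^{s-1}$.
\item[\textup{(ii)}] A split along $j$ whose shorter child has width $t$ has gain $\lesssim t\ell_j\nu^2/(\tau^2|B|)$.
\item[\textup{(iii)}] If $\ell_i\ge2\tau/s$ and $\min\{\tau,\ell_i/2\}\le t\le\ell_i/2$, then cutting off $Q=B\cap\{x_i\le t\}$ has gain $\gtrsim\nu^2/|Q|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b_j=\min\{\ell_j,\tau\}$. The smaller part lies between $\prod_j[0,b_j/s]$ and $\prod_j[0,b_j]$, which gives the order of $\nu$. Projecting along $k$ gives $a(B)\le\prod_{j\ne k}b_j$. This is at most $\tau^{s-1}$, and it is $\lesssim\nu/\tau$. The marginal along $j$ has total variation $a(B)\ell_j/|B|$. The gain in (ii) is therefore at most $t\ell_ja(B)^2/|B|$, which proves (ii).

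In (iii), we have $t\ge\tau/s$, each side of $Q$ is at least $b_j/2$, and the sides of $Q$ sum to at least $\tau$. Choose $\bz\in Q$ with $\sum_jz_j=\tau$. The box $(1-1/s)\bz+\prod_j(0,b_j/(2s^2))$ lies in $Q$, has volume $\gtrsim\nu$, and its points have coordinate sums in $(\tau-t,\tau]$. So the fraction of $Q$ occupied by the smaller part exceeds the corresponding fraction for the adjacent slab of width $t$ by $\gtrsim\nu/|Q|$. By monotonicity, it exceeds the fraction for $B\setminus Q$ by at least as much. As $|Q|\le|B|/2$, this proves (iii).

Finally, take $i=k$ and $t=\min\{\tau,\ell_k/2\}$ in (iii), and compare with the upper bound $t\ell_ka(B)^2/|B|$. This gives $a(B)\gtrsim\nu/t\ge\nu/\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mls}}

Put $v=N/n$, let $n$ be large, and apply Lemma~\ref{lem:conc} with $u=\log n$. Its bound on cell counts depends only on the design. Almost surely, every leaf holds at least $N$ and fewer than $2N$ observations. Fix a large constant $C_1$. If $N\ge C_1\log n$, the count bound shows that every node has $|A|\ge N(A)/(2n)\ge v/2$, every leaf has $|A|\le4v$, and every split whose children both have volume at least $2v$ is permitted.

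\paragraph{Case 1: $N<C_1\log n$.}
Here $f^*=0$, and every leaf has volume at most $v_0=C\log n/n$. Enlarge a leaf within the cube to volume $v_0$, and cover each side by at most two adjacent dyadic intervals of comparable length. This places the leaf in one of $\lesssim n(\log n)^s$ fixed boxes of volume at most $4^sv_0$. Each such box holds $\lesssim\log n$ observations. So the observations in a leaf form one of $\lesssim n(\log n)^{3s}$ sets determined by the design.

Let $\eta=(\log n)^{-3s-2}$. The mean response over any one of these sets lies in $[-\eta,\eta]$ with conditional probability $\lesssim\eta\sqrt{\log n}$. The expected volume of $\{|\hat f_N|\le\eta\}$ is thus $\lesssim(\log n)^{-1/2}$. Hence $\|\hat f_N\|_2^2\ge\eta^2/2$ with probability tending to one, which is more than required.

\paragraph{Case 2: $C_1\log n\le N\le n^{1/(s+1)}$.}
Again $f^*=0$. Condition on the design, and order the $m\ge4N$ observations of a cell by their first coordinate. Let $Z_i$ be the $i$th partial sum of their centered responses, a Gaussian bridge. For $m/4\le i\le m/2$, the split after the $i$th observation is permitted and has empirical gain at least $Z_i^2/(nm)$.

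Choose $J=\lceil(2s+1)\log n\rceil$ such indices with spacings $\gtrsim m/J$. Given the earlier values, each chosen $Z_i$ is Gaussian with variance $\gtrsim m/J$. For small $c>0$, the probability that all of them satisfy $Z_i^2\le cm/J$ is therefore at most $e^{-J}$. Cells select at most $n^{2s}$ nonempty subsets of the sample. So with probability at least $1-1/n$, every node with at least $4N$ observations is split with empirical gain $\gtrsim1/(n\log n)$.

There are at least $n/(4N)-1$ such nodes, and the empirical gains sum to at most $\|\hat f_N\|_n^2$. Thus
\[
\|\hat f_N\|_2^2\ge\tfrac12\|\hat f_N\|_n^2\gtrsim\frac1{N\log n}\ge\frac{n^{-1/(s+1)}}{\log n}.
\]

\paragraph{Case 3: $N>n^{1/(s+1)}$.}
Now $f^*$ is the indicator of a halfspace. Let $c_0\in(0,2/s]$ be a constant fixed below, and put
\[
M=(\log n)^2,\qquad w_1=(v/4)^{1/s}/M,\qquad w=c_0w_1/M .
\]
Call a node of depth $\tau>0$ \emph{flat} if its second-longest side exceeds $M\tau$. Call it \emph{good} if it is not flat, $\tau\ge w$, and all its sides are at least $c_0\tau$. The root is good.

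\medskip\noindent\emph{Step 1: Children of large good nodes.}
Let $B$ be good with $|B|\ge M^3v$, so that $B$ is not a leaf. We show that each child of positive depth has all sides at least $c_0\tau(B)$ and is either flat or good.

Apply Lemma~\ref{lem:plane}(iii) along the longest side $k$, with the smallest allowed $t$ for which $|Q|\ge2v$. This gives a permitted split with gain
\begin{equation}\label{eq:benchmark}
\gtrsim\nu^2/\max\{M^{s-1}\tau^s,v\}.
\end{equation}
Since $\nu\gtrsim(c_0\tau)^s$ and $\tau\ge w$, this is at least $v$ divided by a power of $\log n$. As $v>n^{-s/(s+1)}$, it is far larger than $\varepsilon^2$. By Lemma~\ref{lem:conc}, the chosen split has at least half the population gain of any permitted split.

Let the chosen split have coordinate $j$ and shorter width $t$, and suppose $t\le\tau$. If $\ell_j\ge8\tau$, compare it with the split that cuts off width $4\tau$ along $j$. That slab has at least four times the volume of the shorter child, so the split is permitted, and its gain is $\gtrsim\nu^2\ell_j/(\tau|B|)$. If $\ell_j<8\tau$, compare it with the split that halves side $k$, whose gain is $\gtrsim\nu^2/|B|$. In both cases Lemma~\ref{lem:plane}(ii) forces $t\ge c_0\tau$ for a constant depending only on $s$. This fixes $c_0$ and proves the claim about the sides.

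It remains to check that a child of positive depth that is not flat has depth at least $w$. If $\tau>w_1$, its depth is at least $c_0\tau/M>w$. Suppose that $\tau\le w_1$, so that $(M\tau)^s\le v/4$. Then \eqref{eq:benchmark} is of order $\nu^2/v$. By Lemma~\ref{lem:plane}(ii), every split along a coordinate other than $k$ has gain $\lesssim M^2\nu^2/|B|\le\nu^2/(Mv)$. So $j=k$. Both children then have $k$th side at least $(v/2)/(M\tau)^{s-1}\ge2\tau$. Hence one child has depth $\tau$ and the other has depth zero.

\medskip\noindent\emph{Step 2: Flat nodes carry little area.}
Descend from the root, discard nodes of depth zero, and stop at each flat node and at each good node of volume less than $M^3v$. By Step~1, the stopping nodes are disjoint and their areas sum to $a([0,1]^s)\gtrsim1$. All their sides are at least $c_0w$.

Group the flat stopping nodes $D$ by the dyadic $r$ for which $\max\{\tau(D),c_0w/M\}\in[r,2r)$. There are $\lesssim\log n$ groups. The two longest sides of $D$ are at least $Mr$. So $D$ contains a box at its corner nearest to $H$ with two sides $Mr$ and remaining sides $\min\{\ell_j,2r\}$. Since $a(D)\le\prod_{j\ne k}\min\{\ell_j,2r\}$, this box has volume at least $M^2r\,a(D)/2$. The boxes of one group are disjoint and lie in the band $|\sum_jx_j-s/2|\le2Mr+2sr$, whose volume is $\lesssim Mr$. Each group therefore has area $\lesssim1/M$, and the total area of the flat stopping nodes tends to zero.

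\medskip\noindent\emph{Step 3: Small good nodes have large error.}
A good stopping node $D$ contains at most $2M^3$ leaves, and $a(D)\gtrsim w^{s-1}$ by Lemma~\ref{lem:plane}(i). Put $\eta=cw/M^3$ with $c$ small. A leaf of depth at most $\eta$ has area at most $\eta^{s-1}$, so such leaves carry at most half of $a(D)$. Every other leaf has $V(A)\gtrsim\tau(A)a(A)\ge\eta\,a(A)$. By Step~2, the good stopping nodes have total area $\gtrsim1$. Therefore
\[
\|\hat f_N-f^*\|_2^2\ge\sum_{A\text{ leaf}}V(A)\gtrsim\eta\gtrsim\frac{v^{1/s}}{M^5}\ge\frac{n^{-1/(s+1)}}{(\log n)^{10}} .
\]
This completes the proof. \qed

\end{document}
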